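# A PRIMAL-DUAL ALGORITHM FOR DISCRETE ISOTROPIC TOTAL VARIATION IMAGE RESTORATION WITH A PARAMETER- AND DATA-INDEPENDENT R-SUPERLINEAR RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual Newton-type algorithm for discrete isotropic total variation (TV) restoration with Huber parameter $\gamma\ge0$ is analyzed in exact arithmetic. For an image with $m$ pixels it reaches relative accuracy $\varepsilon$ after $O(2^{11m}\log\log(1/\varepsilon))$ linear solves. The implied constant is absolute, so the bound does not depend on the data, the forward operator, or any regularization parameter. The only assumption is that the quadratic term and the discrete gradient have no common kernel. The same algorithm never needs more than $O(\sqrt m\log(m/\varepsilon))$ solves. If $\gamma>0$ and the quadratic term is positive definite, it needs $O(m^{3/2}\log(m\kappa)+m\log\log(1/\varepsilon))$ solves, where $\kappa$ is an explicit condition number. In contrast, the locally superlinear method of Hintermüller and Stadler can need order $\log(1/\varepsilon)$ steps for a single pixel when $\gamma$ is small.

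**Key words.** central path, image restoration, Newton-type methods, total bounded variation, uniform superlinear convergence

**AMS subject classifications.** 94A08, 65K05, 90C51

## 1. Introduction.

TV regularization [18] is a standard way of restoring images without blurring their edges. Its discrete form, with an optional local smoothing, reads

$$(\mathcal P_\gamma)\qquad \min_{u\in\mathbb R^n}\ J(u):=Q(u)+\alpha\sum_{i=1}^m\phi_\gamma(G_iu),\qquad Q(u):=\tfrac12|Ku-z|^2-\tfrac\mu2u^\top\Delta^hu .$$

Here $G_i\in\mathbb R^{2\times n}$ is the discrete gradient at pixel $i$, $K$ is an arbitrary matrix, $z\neq0$ is the data, and $-\Delta^h$ is symmetric positive semidefinite. The parameters satisfy $\alpha>0$ and $\mu,\gamma\ge0$. The Huber function $\phi_\gamma(g)$ equals $|g|-\gamma/2$ if $|g|\ge\gamma$ and $|g|^2/(2\gamma)$ otherwise, so $\gamma=0$ gives pure TV. Let $G$ be the matrix with block rows $G_i$, and put $B:=K^\top K-\mu\Delta^h$ and $f:=K^\top z$. We assume only that

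$$\text{(A)}\qquad \ker B\cap\ker G=\{0\}.$$

This makes $J$ coercive. Neither the primal nor the dual solution need be unique.

Primal-dual Newton methods for TV go back to Chan, Golub, and Mulet [6]. Hintermüller and Stadler [11] introduced a semismooth version with infeasible dual iterates. For $\gamma>0$ and positive definite $B$ they proved that it converges superlinearly from points sufficiently close to the solution [11, Theorem 3.6]. More recently, local superlinear convergence was shown for a prox-based method applied to the discretized Huber model [4]. In [8], superlinear convergence is obtained for augmented Lagrangian subproblems under a uniqueness assumption and a condition on the subgradient. The method in [3] combines global sublinear or linear rates with an asymptotically superlinear rate under a Dennis–Moré condition.

These superlinear results concern one problem at a time, and they give no bound on the onset of fast convergence that is uniform in the problem. For the method of [11] no such bound exists, as section 5 shows. Interior point methods [9, 15] do have uniform bounds, but these express only a linear rate.

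More is known for linear programs. Building on [19], Monteiro and Tsuchiya [13] obtained an iteration bound that is doubly logarithmic in the accuracy and logarithmic in a condition number. The method in [2] has a bound that depends only on the dimension, exponentially. Both results use polyhedral structure, which $(\mathcal P_\gamma)$ lacks. For semidefinite programs, the ramification of the central path at its end point is studied in [5] and used for superlinearly convergent methods in [12]. Finally, the elimination algorithms of Renegar [17] approximate solutions of general real algebraic formulae at a cost that is doubly logarithmic in the accuracy and exponential in the number of variables. They are not Newton iterations for the given problem.

Our purpose is to show that a Newton-type method for $(\mathcal P_\gamma)$ can converge globally at an R-superlinear rate that depends on the number of pixels alone, while also having a polynomial complexity bound. Apart from pixelwise operations and inner products, the method only solves systems

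$$\Big(B+\sum_iG_i^\top A_iG_i\Big)v=b\tag{1.1}$$

with symmetric positive definite $A_i\in\mathbb R^{2\times2}$. These have the same structure as the systems in [11]. Theorem 3.5 gives the three bounds stated in the abstract. To our knowledge, the two doubly logarithmic bounds are new for Newton-type methods on this problem.

The first bound is exponential in $m$, and no mesh independence is claimed. We treat the Euclidean pixel norm, and not the $\ell_r$-norms with $r>2$ that [11] also covers.

Section 2 reduces $(\mathcal P_\gamma)$ to a problem with one multiplier per pixel. Section 3 contains the algorithm and its analysis, section 4 the linear algebra, and section 5 the comparison with [11].

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathbf 1$ for the vector of ones. Quotients, inequalities, $\exp$, and $\log$ act componentwise. The symbol $\star$ denotes the pixelwise product, so $h\star p=(h_ip_i)_i$ for $h\in\mathbb R^m$ and $p\in(\mathbb R^2)^m$. The letter $C$ and the symbol $O(\cdot)$ always refer to absolute constants.

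## 2. The reduced problem and its barrier regularization.

Since $\alpha\phi_\gamma(g)=\phi_{\alpha\gamma}(\alpha g)$, we may replace $(G,\gamma)$ by $(\alpha G,\alpha\gamma)$ and divide the dual variable by $\alpha$. Thus we take $\alpha=1$, except in the statement of Theorem 3.5. A vector $\bar u$ solves $(\mathcal P_\gamma)$ if and only if there are $\bar p$ and $\bar\lambda\ge0$ such that $(\bar u,\bar p,\bar\lambda)$ satisfies

$$Bu+G^\top p=f,\qquad G_iu=(\gamma+\lambda_i)p_i\quad(1\le i\le m),\tag{2.1}$$

together with $|\bar p_i|\le1$ and $\bar\lambda_i(1-|\bar p_i|^2)=0$. In this case $\gamma+\bar\lambda_i=\max(\gamma,|G_i\bar u|)$. In [11] this maximum is substituted into (2.1). We instead keep $\lambda$ and eliminate $u$ and $p$.

### 2.1. Elimination of $u$ and $p$.

For $\lambda>0$ let

$$\mathcal L(u,\lambda):=2Q(u)+\sum_i\Big(\frac{|G_iu|^2}{\gamma+\lambda_i}+\lambda_i\Big),\qquad \Psi(\lambda):=\min_u\mathcal L(u,\lambda).$$

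This representation underlies the lagged diffusivity method [20] and variable projection [16]. We have $\inf_\lambda\mathcal L(u,\lambda)=2J(u)$, and hence $\Psi^*:=\inf\Psi=2\min J$. By (A), system (2.1) has a unique solution $(u(\lambda),p(\lambda))$, and $u(\lambda)$ minimizes $\mathcal L(\cdot,\lambda)$.

For $\xi\in(\mathbb R^2)^m$ define the seminorm

$$\|\xi\|_\lambda^2:=\min_v\Big\{v^\top Bv+\sum_i\frac{|G_iv-\xi_i|^2}{\gamma+\lambda_i}\Big\}.$$

Directly from the definition,

$$\|\xi\|_\lambda^2\le a\|\xi\|_{\lambda'}^2\qquad\text{if }0<\lambda'\le a\lambda\text{ and }a\ge1.\tag{2.2}$$

LEMMA 2.1. *Let $\lambda,\lambda'>0$, $h=\lambda'-\lambda$, $u=u(\lambda)$, and $p=p(\lambda)$. Then*

$$\Psi(\lambda')=\Psi(\lambda)+\sum_ih_i(1-|p_i|^2)+\|h\star p\|_{\lambda'}^2.\tag{2.3}$$

*Moreover, every primal-dual solution $(\bar u,\bar p)$ satisfies*

$$\max\big\{2(J(u)-J(\bar u)),\ (u-\bar u)^\top B(u-\bar u)+\gamma|p-\bar p|^2\big\}\le\Psi(\lambda)-\Psi^*.\tag{2.4}$$

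*Proof.* Let $(u,p,\lambda)$ be any solution of (2.1) with $\lambda\ge0$, and set $E:=2Q(u)+\sum_i((\gamma+\lambda_i)|p_i|^2+\lambda_i)$. We have

$$2Q(u+v)=2Q(u)-2p^\top Gv+v^\top Bv,\qquad G_i(u+v)=(\gamma+\lambda_i')p_i+(G_iv-h_ip_i).$$

Expanding the squares gives

$$\mathcal L(u+v,\lambda')=E+\sum_ih_i(1-|p_i|^2)+v^\top Bv+\sum_i\frac{|G_iv-h_ip_i|^2}{\gamma+\lambda_i'}.$$

If $\lambda>0$, then $E=\Psi(\lambda)$, and minimizing over $v$ yields (2.3).

Now apply the identity to the triple $(\bar u,\bar p,\bar\lambda)$ with $v=u(\lambda')-\bar u$. Then $E=\Psi^*$, and the first sum is nonnegative by complementarity. Also $G_iv-h_i\bar p_i=(\gamma+\lambda_i')(p_i(\lambda')-\bar p_i)$. This proves the second bound in (2.4). The first follows from $2J\le\mathcal L$. ∎

In particular, $\Psi$ is convex, $\partial_i\Psi=1-|p_i|^2$, and $\Psi''[h,h]=2\|h\star p\|_\lambda^2$. Note that (2.3) is exact for steps of any length. The extrapolated step in section 3 rests on this fact.

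### 2.2. Regularization.

For $s\in\mathbb R$ consider

$$F_s(\lambda):=e^s\Psi(\lambda)-\sum_i\log\lambda_i .$$

Since $\Psi(\lambda)\ge\sum_i\lambda_i$, this function tends to $+\infty$ at the boundary of the orthant and at infinity. It has a unique minimizer $c(s)$, which is real-analytic in $s$. We call $x(s):=\log c(s)$ the *logarithmic path*.

By (2.2) and (2.3), $|\Psi'''[h,h,h]|\le3|h/\lambda|\,\Psi''[h,h]$. This is the compatibility condition of [15]. With $a^2=e^s\Psi''[h,h]$ and $b=|h/\lambda|$ it gives

$$|F_s'''[h,h,h]|\le3a^2b+2b^3\le2(a^2+b^2)^{3/2},$$

so $F_s$ is standard self-concordant.

Let $\nu=\nu_s(\lambda):=(F_s'^\top(F_s'')^{-1}F_s')^{1/2}$ be the Newton decrement. The local norm of $h$ at $\lambda$ is $F_s''(\lambda)[h,h]^{1/2}$, and it dominates $|h/\lambda|$. We use the following facts from [14, section 4.1].

- **(S1)** If $\lambda'-\lambda$ has local norm at most $\rho<1$, then $(1-\rho)^2F_s''(\lambda)\preceq F_s''(\lambda')\preceq(1-\rho)^{-2}F_s''(\lambda)$.
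- **(S2)** One has $F_s(\lambda)-\min F_s\ge\nu-\log(1+\nu)\ge\frac14\min(\nu,1)^2$.
- **(S3)** If $\nu\le\frac14$, then $F_s(\lambda)-\min F_s\le\nu^2$, and $c(s)-\lambda$ has local norm at most $2\nu$. A full Newton step then gives a positive point with decrement at most $2\nu^2$.

With $\Lambda=\operatorname{diag}(\lambda)$, define

$$H_s(\lambda):=\Lambda F_s''(\lambda)\Lambda\succeq I,\qquad \theta_s(\lambda):=-H_s(\lambda)^{-1}\mathbf 1 .$$

The next lemma collects estimates of a kind familiar from interior point theory [15, 19].

LEMMA 2.2. *Let $\lambda>0$ and $\nu=\nu_s(\lambda)$.*

(a) *$\Psi(c(s))-\Psi^*\le me^{-s}$, and $c(s')\le2m\,c(s)$ for $s'\ge s$.*

(b) *$x'(s)=\theta_s(c(s))$ and $|x'(s)|\le\sqrt m$.*

(c) *If $\nu\le\frac1{200}$, then $|\log\lambda-x(s)|\le3\nu$, $\ \Psi(\lambda)-\Psi^*\le2me^{-s}$, and $|\theta_s(\lambda)-x'(s)|\le12\sqrt m\,\nu$.*

(d) *If $\nu\le\frac1{10}$ and $0\le t\le1/(10\sqrt m)$, then one Newton step for $F_{s+t}$ gives a point with $\nu_{s+t}\le\frac1{10}$.*

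*Proof.* We have $\Psi'(c(s))=e^{-s}/c(s)$. Convexity gives the first claim in (a). Monotonicity of $\Psi'$ gives $e^{-s}\sum_ic_i(s')/c_i(s)\le m(e^{-s}+e^{-s'})$, which implies the second. Differentiating $F_s'(c(s))=0$ gives (b).

For (c), put $c=c(s)$ and $\rho=2\nu$. By (S3), $|c/\lambda-\mathbf 1|\le\rho$, which gives the first estimate. The second follows from (a) and

$$e^s(\Psi(\lambda)-\Psi(c))\le\nu^2+3\sqrt m\,\nu\le m.$$

For the third, let $X=\Lambda^{-1}F_s''(c)^{-1}\Lambda^{-1}$ and $R=\operatorname{diag}(\lambda/c)$, so that $H_s(c)^{-1}=RXR$. By (S1), $\|X-H_s(\lambda)^{-1}\|\le3\rho$. Since $\|X\|\le1+3\rho$ and $\|R-I\|\le\rho/(1-\rho)$, also $\|RXR-X\|\le3\rho$. Hence $\|H_s(c)^{-1}-H_s(\lambda)^{-1}\|\le12\nu$.

For (d), note that $F_{s+t}'=e^tF_s'+(e^t-1)/\lambda$ and $F_{s+t}''\succeq F_s''\succeq\Lambda^{-2}$. Thus $\nu_{s+t}(\lambda)\le e^t\nu+(e^t-1)\sqrt m\le0.22$, and (S3) applies. ∎

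## 3. Extrapolated primal-dual algorithm and its convergence.

We shall see that the logarithmic path is exponentially close to a straight line away from a bounded number of corners. This piecewise linear picture is borrowed from the tropical analysis of linear programs in [1]. The algorithm crosses the straight parts with geometrically growing steps in $s$.

### 3.1. Extrapolated Newton step.

Let $\lambda$ approximate $c(s)$, let $\ell>0$ be a step length, and set $T:=e^\ell$. Following the tangent of the logarithmic path gives

$$\hat\lambda:=\lambda\star\exp(\ell\,\theta_s(\lambda)).$$

Even a small relative error in $\hat\lambda$ does not make it a good starting point for Newton's method, because $\|H_s\|$ can be arbitrarily large. We therefore use $\hat\lambda$ to predict the weights in (2.3), and then minimize the resulting quadratic near $\hat\lambda$.

For $\lambda'\in\mathbb R^m$ and $h=\lambda'-\lambda$ put

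$$\eta(\lambda'):=\lambda'/\hat\lambda-\mathbf 1,\qquad \beta(\lambda'):=e^{s+\ell}\|h\star p(\lambda)\|_{\hat\lambda}^2,\qquad \psi(\lambda'):=e^{s+\ell}\Psi'(\lambda)^\top h+\beta(\lambda').$$

The trial point is

$$\lambda^+:=\operatorname*{argmin}_{\lambda'\in\mathbb R^m}\ \psi(\lambda')+T^{10}|\eta(\lambda')|^2.\tag{3.1}$$

LEMMA 3.1. *Suppose that $T\ge1000m^2$, $\nu_s(\lambda)\le T^{-8}$, and $|x'(\sigma)-x'(s)|\le T^{-7}$ for all $\sigma\in[s,s+\ell]$. Then $\lambda^+>0$ and $\nu_{s+\ell}(\lambda^+)\le14/T$.*

*Proof.* Write $\nu=\nu_s(\lambda)$ and $p=p(\lambda)$. Superscripts $*$ and $+$ on $\eta,\beta,\psi$ denote values at $c(s+\ell)$ and $\lambda^+$. By Lemma 2.2(c) and $\ell\le T/100$,

$$|\log\hat\lambda-x(s+\ell)|\le3\nu+12\sqrt m\,\ell\nu+\ell T^{-7}\le\tfrac12T^{-6}.$$

Hence $|\eta^*|\le T^{-6}$. Together with Lemma 2.2(a) and (c), this also gives $\hat\lambda\le3m\lambda$.

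We first bound $\psi$ from below. For every $\lambda'$ we have $|h/\lambda|\le3m^{3/2}(1+|\eta|)$, and (2.2) gives $\|h\star p\|_\lambda^2\le3m\|h\star p\|^2_{\hat\lambda}$. Since $e^s\Psi'=F_s'+1/\lambda$,

$$\begin{aligned}e^{s+\ell}|\Psi'(\lambda)^\top h|&\le T\nu\sqrt{2e^s}\,\|h\star p\|_\lambda+T(\nu+\sqrt m)|h/\lambda|\\&\le\nu\sqrt{6mT\beta}+6m^2T(1+|\eta|).\end{aligned}$$

The first term on the right is at most $\beta/2+3mT\nu^2$. Therefore

$$\psi\ge\tfrac12\beta-T^2(1+|\eta|)\qquad\text{on }\mathbb R^m.\tag{3.2}$$

Next, if $|\eta|\le\frac18$, then $\lambda'>0$. In this case (2.2), (2.3), and $|\log(1+\eta_i)|\le2|\eta_i|$ give

$$\big|e^{s+\ell}(\Psi(\lambda')-\Psi(\lambda))-\psi\big|\le2|\eta|\beta,\qquad\Big|\sum_i\log(\lambda_i'/\hat\lambda_i)\Big|\le2\sqrt m\,|\eta|.\tag{3.3}$$

By (3.3) and Lemma 2.2(a), $\psi^*\le m+2|\eta^*|\beta^*$. Combining this with (3.2) gives $\beta^*\le5T^2$, and then $\psi^*+T^{10}|\eta^*|^2\le T^2$. The minimality of $\lambda^+$ and (3.2) now imply

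$$\tfrac12\beta^++T^{10}|\eta^+|^2\le2T^2+T^2|\eta^+|\le2T^2+\tfrac12T^{10}|\eta^+|^2+\tfrac12T^{-6}.$$

Thus $\beta^+\le5T^2$ and $|\eta^+|\le3T^{-4}$. In particular, $\lambda^+>0$.

Minimality also gives $\psi^+-\psi^*\le T^{10}|\eta^*|^2\le T^{-2}$. Applying (3.3) at both points, we obtain

$$F_{s+\ell}(\lambda^+)-\min F_{s+\ell}\le T^{-2}+(10T^2+2\sqrt m)(|\eta^+|+|\eta^*|)\le45T^{-2}.$$

The claim follows from (S2). ∎

### 3.2. Algorithm.

Let $0<\varepsilon\le\frac1{16}$, and set

$$\ell_0:=\log(1000m^2),\qquad s_0:=-\log(10|z|^2),\qquad L:=\log(20m/\varepsilon).$$

ALGORITHM.

1. Set $s:=s_0$, $\lambda:=e^{-s_0}\mathbf 1$, and $\ell:=\ell_0$.
2. Take Newton steps for $F_s$ until $\nu_s(\lambda)\le e^{-8\ell}$. If $s\ge s_0+L$, return $(u(\lambda),p(\lambda))$.
3. Compute $\lambda^+$ from (3.1).
4. If $\lambda^+>0$ and $\nu_{s+\ell}(\lambda^+)\le14e^{-\ell}$, *accept*: replace $(\lambda,s,\ell)$ by $(\lambda^+,s+\ell,2\ell)$ and go to step 2.
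5. Otherwise *reject*. If $\ell>\ell_0$, halve $\ell$. If $\ell=\ell_0$, perform a *fallback* instead: increase $s$ by $\ell_0$ in $\lceil10\sqrt m\,\ell_0\rceil$ equal increments, each followed by one Newton step. Go to step 2.

As in [11], the constraint $|p_i|\le1$ is not imposed on the dual iterates.

The method is well defined. At the initial point, $\lambda_i\partial_iF_{s_0}=-|p_i|^2$, and $\Psi(\lambda)\le\mathcal L(0,\lambda)$ gives $\sum_i\lambda_i|p_i|^2\le|z|^2$. Hence $\nu_{s_0}\le\frac1{10}$. The same bound holds after a fallback by Lemma 2.2(d). In both cases step 2 needs $O(\log\ell_0)$ Newton steps by (S3).

After a halving, step 2 needs no Newton step. After an acceptance with $T=e^\ell$ we have $2\nu\le28/T\le T^{-1/2}$, so five Newton steps reach the new tolerance $T^{-16}$.

Section 4 shows that each of $p(\lambda)$, $\theta_s(\lambda)$, $\lambda^+$, and the Newton direction costs one system (1.1). Thus an acceptance or a halving costs $O(1)$ systems. The initialization and each fallback cost $O(\sqrt m\,\ell_0)$ systems.

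### 3.3. Convergence analysis.

Let $N,w,q\ge1$. We say that the logarithmic path has *type* $(N,w,q)$ if there is a set $S\subset\mathbb R$ of at most $N$ points such that

$$|x'(\sigma)-x'(s)|\le e^{(w-d)/q}\tag{3.4}$$

whenever $s_0\le s\le\sigma$, $d\ge w$, and $[s,\sigma]$ has distance at least $d$ from $S$. The algorithm does not need to know $S$.

LEMMA 3.2. *If the logarithmic path has type $(N,w,q)$, then the algorithm solves at most*

$$CN\big(\sqrt m\,(w+q\ell_0)+q\log\log(1/\varepsilon)\big)$$

*systems of the form* (1.1).

*Proof.* Every trial length has the form $2^j\ell_0$. A length $\ell>\ell_0$ is tried only after a step of length $\ell/2$ was accepted without termination, so $\ell<2L$. Since $L\le\ell_0+\log(1/\varepsilon)$, the number $j_*$ of different trial lengths is $O(\log\log(1/\varepsilon))$.

If $[s,s+\ell]$ has distance at least $w+7q\ell$ from $S$, the step is accepted by (3.4) and Lemma 3.1. A rejection therefore requires $\operatorname{dist}(s,S)\le w+8q\ell$.

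Between two rejections with the same $\ell$ there is either a fallback or an accepted step of length $\ell/2$. So $s$ increases by at least $\ell/2$, and at most $N(4w/\ell+33q)$ rejections occur with length $\ell$.

Consequently there are at most $N(4w/\ell_0+33q)$ fallbacks and at most $N(8w/\ell_0+33qj_*)$ rejections in total. Each acceptance doubles $\ell$, so the acceptances exceed the rejections by at most $j_*$. Adding the costs from section 3.2 gives the claim. ∎

The next lemma is the source of uniformity. Its proof uses the degree of the central path, but not the size of any coefficient.

LEMMA 3.3. *Under* (A), *the logarithmic path has type $(5mD^2,\ CD\log(2m),\ D)$ with $D=12^m$.*

*Proof.* With $\tau=e^{-s}$, the central path solves (2.1) and

$$\lambda_i(1-p_i^\top p_i)=\tau\qquad(1\le i\le m).$$

These are $n$ linear, $2m$ quadratic, and $m$ cubic equations. Their Jacobian with respect to $(u,p,\lambda)$ is invertible along the path: the $(u,p)$-block is invertible by (A), and its Schur complement is $\tau\Lambda F_s''$. Hence an arc of the path lies on a one-dimensional irreducible component of the complex solution set.

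By the Bézout inequality, the degree of a component is at most the product of the degrees of the equations, here $4^m3^m=D$. A linear projection does not increase the degree; see [10] for both facts. Thus, for fixed $i$, there is an irreducible polynomial $P(\tau,y)$ of degree at most $D$ with $P(e^{-s},c_i(s))=0$. By analyticity this holds for all real $s$. Where $P_y\ne0$,

$$\vartheta(s):=x_i'(s)=\frac{\tau P_\tau}{yP_y}.\tag{3.5}$$

If $\vartheta$ is constant, set $S_i=\emptyset$. Otherwise $P$ divides none of the polynomials

$$y,\qquad P_y,\qquad P_\tau,\qquad \tau P_\tau-\sqrt m\,yP_y .$$

Let $\Sigma$ consist of all $\tau\in\mathbb C\setminus\{0\}$ at which the leading coefficient of $P(\tau,\cdot)$ vanishes, or at which $P(\tau,\cdot)$ shares a root with one of these four polynomials. By Bézout's theorem, $\Sigma$ has at most $2D+3D^2\le5D^2$ elements. Put $S_i:=\{-\log|\tau|:\tau\in\Sigma\}$ and $S:=\bigcup_iS_i$.

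Let $[s,\sigma]$ have distance at least $d\ge(2\pi+1)D$ from $S$, and let $\vartheta$ be nonconstant. On the strip $s-d<\operatorname{Re}\zeta<\sigma+d$, the roots of $P(e^{-\zeta},\cdot)$ are finite, simple, and nonzero. Since the strip is simply connected, they form at most $D$ holomorphic functions, and one of them extends $c_i$. Translation by $2\pi\mathrm i$ permutes these functions. By (3.5), $\vartheta$ therefore extends holomorphically to the strip, with a period $2\pi\mathrm ik$ where $1\le k\le D$. By the choice of $\Sigma$, the extension omits the values $0$ and $\sqrt m$.

Schottky's theorem [7, Chapter XII] states that a holomorphic function on the unit disk which omits $0$ and $1$, and has modulus at most $1$ at the origin, is bounded by an absolute constant on the closed disk of radius $\frac12$. Put $d'=d-2\pi D$. We apply the theorem to $\vartheta/\sqrt m$ on the disks of radius $2\pi D$ centered at real points $t\in[s-d',\sigma+d']$. The bound at the centers is Lemma 2.2(b). The concentric disk of radius $\pi D$ contains a full vertical period, so

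$$|\vartheta(\zeta)|\le C\sqrt m\qquad\text{for }s-d'\le\operatorname{Re}\zeta\le\sigma+d'.$$

Expand $\vartheta(\zeta)=\sum_{j\in\mathbb Z}a_je^{j\zeta/k}$. Cauchy's estimates on the two boundary lines give

$$|a_je^{jt/k}|\le C\sqrt m\,e^{-|j|d'/k}\qquad\text{for }t\in[s,\sigma].$$

Since $d'\ge D\ge k$, summing over $j\ne0$ yields $|\vartheta(t)-a_0|\le C\sqrt m\,e^{-d/D}$. Combining all coordinates, we get $|x'(\sigma)-x'(s)|\le Cm\,e^{-d/D}$. This is (3.4) with $q=D$ and $w=CD\log(2m)$. ∎

In the setting of [11] we can bound the number of corners linearly. The proof is given in Appendix A.

LEMMA 3.4. *Let $\gamma>0$, let $B$ be positive definite, and put $\kappa:=2+(\|GB^{-1}G^\top\|+|z|^2)/\gamma$. Then the logarithmic path has type $(m+1,\ C\log(m\kappa),\ 2)$.*

We now state the main result in the original scaling.

THEOREM 3.5. *Let $\alpha>0$, $\gamma\ge0$, $\mu\ge0$, and $0<\varepsilon\le\frac1{16}$, and assume* (A). *In exact arithmetic the algorithm terminates with a pair $(u,p)$ such that, for every primal-dual solution $(\bar u,\bar p)$ of $(\mathcal P_\gamma)$,*

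$$J(u)-J(\bar u)\le\varepsilon J(0),\qquad (u-\bar u)^\top B(u-\bar u)+\frac\gamma\alpha|p-\bar p|^2\le2\varepsilon J(0).\tag{3.6}$$

*With an absolute constant $C$, the number of systems* (1.1) *that it solves is at most*

$$C\min\Big\{2^{11m}\log\log\frac1\varepsilon,\ \ \sqrt m\,\log\frac m\varepsilon\Big\}.\tag{3.7}$$

*If $\gamma>0$ and $B$ is positive definite, this number is also at most*

$$C\Big(m^{3/2}\log(m\kappa)+m\log\log\frac1\varepsilon\Big),\qquad\kappa=2+\frac{\alpha\|GB^{-1}G^\top\|}{\gamma}+\frac{|z|^2}{\alpha\gamma}.\tag{3.8}$$

*Proof.* Each acceptance or fallback increases $s$ by at least $\ell_0$, so there are at most $L/\ell_0+1$ of them. There are no more halvings than acceptances. Thus the algorithm stops after $O(\sqrt m\,(L+\ell_0))$ systems, which is the second bound in (3.7).

At termination, Lemma 2.2(c) gives $\Psi(\lambda)-\Psi^*\le2me^{-s_0-L}=2\varepsilon J(0)$. Now (3.6) follows from (2.4).

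Lemmas 3.2 and 3.3 give the bound $Cm^{3/2}\log(2m)\,12^{3m}\log\log(1/\varepsilon)$. Since $12^3<2^{11}$, the first bound in (3.7) follows. Lemmas 3.2 and 3.4 give (3.8). ∎

REMARK 3.6. *The iterates depend on $\varepsilon$ only through the stopping test. With $C_m=C2^{11m}$, the first $k\ge2C_m$ solves therefore produce a pair satisfying (3.6) with $\varepsilon=\exp(-e^{k/C_m})$. This one R-superlinear rate holds for all problems with $m$ pixels that satisfy* (A). *These include pure TV, singular $B$, and problems without strict complementarity. If $\gamma>0$ and $B$ is positive definite, (3.6) also shows that the iterates reach the neighborhood in which* [11, Theorem 3.6] *applies.*

## 4. Solution of the linear systems.

The pair $(u(\lambda),p(\lambda))$ is obtained from (1.1) with $A_i=(\gamma+\lambda_i)^{-1}I$ and $b=f$. Given $p=p(\lambda)$, the remaining computations have the form

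$$\min_h\ g^\top h+\|h\star p\|_{\tilde\lambda}^2+\sum_ia_ih_i^2,\qquad a_i>0.\tag{4.1}$$

For the Newton direction, take $\tilde\lambda=\lambda$, $a_i=e^{-s}/(2\lambda_i^2)$, and $g=e^{-s}F_s'$. The decrement is then $(-F_s'^\top h)^{1/2}$. Replacing $g$ by $e^{-s}/\lambda$ gives $h=\lambda\star\theta_s(\lambda)$. For (3.1), take $\tilde\lambda=\hat\lambda$, $a_i=e^{-s}T^9/\hat\lambda_i^2$, and $g=\Psi'(\lambda)+2a\star(\lambda-\hat\lambda)$.

Insert the definition of the seminorm into (4.1), and put $\omega_i=\gamma+\tilde\lambda_i$ and $\delta_i=|p_i|^2+a_i\omega_i$. Minimizing over $h$ first gives

$$h_i=\big(p_i^\top G_iv-\tfrac12\omega_ig_i\big)/\delta_i .$$

The remaining equation for $v$ is (1.1) with

$$A_i=\frac1{\omega_i}\Big(I-\frac{p_ip_i^\top}{\delta_i}\Big),\qquad b=-\sum_i\frac{g_i}{2\delta_i}G_i^\top p_i .$$

These blocks are positive definite even when $|p_i|>1$, so the dual variable need not be projected. The effects of rounding and of inexact solves are not analyzed here.

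## 5. Comparison with the semismooth Newton method.

The following example shows that the first bound in (3.7) fails for the algorithm of [11], whatever the dependence on $m$. Take

$$m=n=1,\qquad G_1=(1,0)^\top,\qquad K=z=\alpha=1,\qquad\mu=0.$$

Suppose that $\gamma\le u_k\le1$ and $p_k=(1-u_k,0)^\top$. Then $p_k$ is feasible, so the Newton matrix is not modified [11, Lemma 3.3]. The second dual component remains zero, and system (3.2) of [11] reduces to

$$\delta_u+\delta_p=0,\qquad -u_k\delta_u+u_k\delta_p=u_k^2 .$$

Hence $u_{k+1}=u_k/2$ and $p_{k+1}=(1-u_{k+1},0)^\top$. Starting from $u_0=z$ and $p_0=0$, we get $u_k=2^{-k}$ until $u_k$ drops below $\gamma$.

For $u\ge\gamma$ we have $J(u)=\frac12(u^2+1-\gamma)$. In this range each full step achieves three quarters of the decrease predicted by the derivative, so the usual Armijo rule accepts it. Moreover,

$$J(u_k)-\min J\ge J(u_k)-J(\gamma)=(4^{-k}-\gamma^2)J(0).$$

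For $\gamma=\sqrt\varepsilon$, the method of [11] therefore needs at least $\frac12\log_2(1/(2\varepsilon))$ steps to satisfy (3.6). On the same problems the algorithm of section 3.2 needs $O(\log\log(1/\varepsilon))$ solves.

## Appendix A. Proof of Lemma 3.4.

Divide $u$, $z$, and $G$ by $\sqrt\gamma$, and divide $\lambda$ by $\gamma$. This shifts $s$ and $s_0$ by the same amount, changes $x$ by a constant, and preserves $\kappa$. Thus we may assume $\gamma=1$. We write $O^*(t)$ for a quantity of norm at most $(m\kappa)^Ct$.

Let $\bar y_i=1-|\bar p_i|^2$ and $a_i=\bar\lambda_i+\bar y_i$. By complementarity, at most one of the two summands is nonzero. Define

$$S:=\{0\}\cup\{-2\log a_i:a_i>0\},\qquad w:=C_1\log(m\kappa),$$

where the absolute constant $C_1$ is large compared with the exponents in the $O^*$-terms below.

Let $s\ge s_0$ have distance at least $d\ge w$ from $S$, and put $\tau=e^{-s}$ and $\zeta=e^{-d/2}$. Since $s_0\ge-\log(10\kappa)>-w$, we have $s\ge d$, that is, $\sqrt\tau\le\zeta$. Moreover, for every $i$ either $a_i\ge\sqrt\tau/\zeta$ or $a_i\le\zeta\sqrt\tau$.

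Write $\lambda=c(s)$, $p=p(\lambda)$, $y=\Psi'(\lambda)=\tau/\lambda$, $h=\lambda-\bar\lambda$, and

$$M:=\operatorname{diag}\big((1+\lambda_i)I_2\big)+GB^{-1}G^\top .$$

Then $\|\xi\|_\lambda^2=\xi^\top M^{-1}\xi$ and $M\succeq I$. Since $\sum_i\lambda_i\le\Psi(\lambda)\le|z|^2+m$, both $\lambda$ and $M$ are $O^*(1)$. Eliminating $u$ from (2.1) gives

$$M(\bar p-p)=h\star\bar p.\tag{A.1}$$

By (2.4) and Lemma 2.2(a), $|p-\bar p|\le\sqrt{m\tau}$, and hence $|y-\bar y|\le2\sqrt{m\tau}$. If $|\bar p_i|\ge\frac12$, then (A.1) gives $h_i=O^*(\sqrt\tau)$. Otherwise $\bar\lambda_i=0$ and $y_i\ge\frac12$, so $0<h_i\le2\tau$. Thus $h=O^*(\sqrt\tau)$.

We have

$$y_i-\bar y_i=2p_i^\top(\bar p_i-p_i)+|\bar p_i-p_i|^2,\qquad(\Psi''h)_i=2p_i^\top\big(M^{-1}(h\star p)\big)_i .$$

With (A.1) this gives $\Psi''h=y-\bar y+O^*(\tau)$. Let $H=H_s(\lambda)=I+\tau^{-1}\Lambda\Psi''\Lambda$. Then $H(h/\lambda)=2\cdot\mathbf 1-b$, where

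$$b_i=\bar\lambda_i/\lambda_i+\bar y_i/y_i+O^*(\lambda_i).$$

By Lemma 2.2(b), with $e_i$ the unit vectors,

$$-2x'(s)=h/\lambda+\sum_ib_iH^{-1}e_i.\tag{A.2}$$

We distinguish three classes of pixels. They correspond to the magnitudes $1$, $\tau$, and $\sqrt\tau$ known from linear complementarity problems; see [5, section 3.3].

*Case 1: $\bar\lambda_i\ge\sqrt\tau/\zeta$.* Then $\lambda_i\ge\sqrt\tau/(2\zeta)$, $h_i/\lambda_i=O^*(\zeta)$, $b_i=O^*(1)$, and $|p_i|\ge\frac12$. Since

$$H\succeq\operatorname{diag}\Big(1+\frac{2\lambda_j^2|p_j|^2}{\tau\|M\|}\Big),$$

we obtain $|H^{-1}e_i|^2\le e_i^\top H^{-1}e_i=O^*(\zeta^2)$.

*Case 2: $\bar y_i\ge\sqrt\tau/\zeta$.* Then $h_i/\lambda_i=1$, $\bar y_i/y_i=1+O^*(\zeta)$, and $\lambda_i\le2\zeta\sqrt\tau$. Hence $b_i=1+O^*(\zeta)$. Since $(1-1/t)^2\le t-1$ for $t\ge1$,

$$|e_i-H^{-1}e_i|^2\le e_i^\top(H-I)e_i\le2\lambda_i^2/\tau\le8\zeta^2 .$$

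*Case 3: $a_i\le\zeta\sqrt\tau$.* Then $\lambda_i$ and $y_i$ are $O^*(\sqrt\tau)$. Their product is $\tau$, so their reciprocals are $O^*(\tau^{-1/2})$. Hence $h_i/\lambda_i=1+O^*(\zeta)$ and $b_i=O^*(\zeta)$.

Inserting these estimates into (A.2) shows that $x_i'(s)$ equals $0$, $-1$, or $-\frac12$ in the three cases, up to an error $O^*(\zeta)$. The classes do not change on an interval that avoids $S$. Therefore, for $[s,\sigma]$ as in (3.4),

$$|x'(\sigma)-x'(s)|\le(m\kappa)^Ce^{-d/2}\le e^{(w-d)/2}.\qquad∎$$
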